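# Benign Overfitting with Noisy Boundary Data: A Sharp Threshold for Physics-Informed Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Wu, Liu and Lu showed that a differential operator can stabilize the variance of minimum-norm interpolation in fixed dimension, and argued that operators of higher order stabilize it more. Their model has no boundary measurements. We ask what happens when the boundary conditions are also learned from noisy samples. We study Matérn kernel collocation for the Dirichlet problem for $(-\Delta)^m$ on a smooth domain in $\mathbb R^d$, $d\ge2$, with i.i.d. interior and boundary nodes of mean spacing $h$. For every sufficiently large integer Sobolev order of the kernel, overfitting is benign if and only if $d\ge\max\{3,2m\}$. For $d\ge3$ the squared $L^2$ risk is $h^{\min\{1,\,d+1-2m\}+o(1)}$. Raising the order of the equation therefore turns benign overfitting into catastrophic overfitting, and a smoother kernel does not help. The cause is a coupling between observations of different differential orders. An equivalent norm without this coupling is benign for every $m$ when $d\ge3$.

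## 1 Introduction

Kernel collocation solves a partial differential equation by finding the function of smallest norm that satisfies the equation and its boundary conditions at finitely many nodes [2, 3]. With measured data, this estimator interpolates noise. In ordinary regression of fixed dimension, interpolating noise with a Sobolev kernel is inconsistent [8–10].

Wong, Wu, Liu and Lu [1] found that observing $\mathcal Af$ instead of $f$ changes this picture. For an elliptic operator $\mathcal A$ of order $2m$, their bound on the $L^2$ variance is $n^{-\min\{4m/d,1\}}$, up to logarithms and a concentration coefficient. They conclude that higher order gives stronger stabilization, and that all sufficiently smooth inductive biases give the same rate.

The theory in [1] has a single observation operator, diagonal in the eigenbasis of the kernel. The experiments there build the boundary condition into the model. A boundary value problem of order $2m$, however, has $m$ further observation operators, of different orders. This raises two questions.

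> *Does the stabilization survive when the boundary conditions are interpolated from noisy samples too? If it does not, which property of the inductive bias is responsible?*

We answer both for the Dirichlet problem for $\mathcal A=(-\Delta)^m$. The estimator is

$$
\hat f=\operatorname*{argmin}_f\|f\|_{H^s(\mathbb R^d)}\quad\text{s.t.}\quad \mathcal Af(x)=y_x\ \ (x\in X),\qquad \partial_\nu^jf(z)=y_{z,j}\ \ (z\in Z,\ 0\le j<m),\tag{1}
$$

where $X$ and $Z$ are random interior and boundary nodes. Noise in the equation turns out to be harmless for every $m$. Noise in the boundary values is amplified, and it destroys consistency as soon as the order $2m$ exceeds the dimension.

### 1.1 Related Works

**Physics-informed machine learning.** Estimator (1) is symmetric collocation [3]. It is the linear case of the method of [2], and the posterior mean of a Gaussian process [5]. The error bounds of [4] allow boundary nodes and assume exact data. Recent statistical analyses of physics-informed kernels [6, 7] concern regularized estimators. The closest work is [1]. Our results do not contradict its theorems, since (1) lies outside their hypotheses. We know of no earlier variance bound for (1) with noisy boundary data.

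**Learning with kernels.** Inconsistency of Sobolev interpolation in regression is proved in [8–12], and upper bounds are given in [13]. Those lower bounds measure the error in $L^2$ or stronger norms. Our main lower bound holds for a single smooth average of $\hat f$, taken away from the noisy nodes. It is a bound on the size of optimal quadrature weights, a subject studied for function values in [15].

Two secondary steps follow known ideas. We use interpolation inequalities as in [8, 9], and we use the damage done by close pairs of points in one dimension, as seen in [14].

### 1.2 Contribution and Technical Challenges

- **A sharp threshold.** We determine when (1) is consistent, including the critical case $d=2m-1$. For $d\ge3$ we find the exact variance exponent of every boundary observation. We assume neither co-diagonalization nor sub-Gaussian features.
- **A transfer argument for the lower bound.** We show that interior nodes near the boundary must carry weight of order $h^{d+m}$. Removing and reinserting one such node then forces large weights on nearby boundary values. This rests on the fact that a boundary cardinal function cannot nearly solve the PDE between the nodes.
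- **Localization for the upper bound.** A cutoff does not preserve the constraints $\mathcal Af(x)=0$. We nevertheless prove that the PDE residual decays away from the data that cause it. The iteration is in the spirit of [16, 17]. As in [18], we avoid logarithmic losses in the lower bound by averaging local mesh sizes.
- **The role of the inductive bias.** Two equivalent norms on $H^s(\Omega)$ can give catastrophic and benign overfitting on the same data.

## 2 Preliminaries, Notations, and Assumptions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Put $t(x)=\operatorname{dist}(x,\Gamma)$ and $B_jf=\partial_\nu^jf|_\Gamma$ for $0\le j<m$. Let $\mathcal H=H^s(\mathbb R^d)$ with inner product

$$
\langle f,g\rangle=\sum_{l=0}^s\binom sl\int_{\mathbb R^d}\nabla^lf\cdot\nabla^lg
$$

and norm $\|\cdot\|$. Its reproducing kernel is the Matérn kernel of smoothness $s-d/2$. We write

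$$
k=s-2m,\qquad s_j=s-j-\tfrac12,\qquad \mu=\min\{1,\ d+1-2m\}.
$$

**Assumption 2.1 (Inductive bias and target).** The order $s$ is an integer with $s>2m+d/2$ and $s>3m$, and $f^*\in\mathcal H$.

The first inequality is needed to define (1). The second follows from the first when $d\ge2m$.

**Assumption 2.2 (Sampling and noise).**

- (a) $X$ consists of $n$ uniform points of $\Omega$, and $Z$ of $N$ uniform points of $\Gamma$, all independent. With $h=n^{-1/d}$ we have $N\asymp h^{1-d}$, so the two spacings are comparable.
- (b) $y_x=\mathcal Af^*(x)+\varepsilon_x$ and $y_{z,j}=B_jf^*(z)+\varepsilon_{z,j}$. The errors are centered, independent of one another and of the nodes, and have variances $\sigma_\Omega^2$ and $\sigma_j^2$ respectively.

All limits are as $h\to0$. We write $V\gtrsim_Pa_h$ if for each $\eta>0$ there is $c>0$ with $\liminf\mathbb P(V\ge ca_h)\ge1-\eta$. We write $V\le h^{\alpha-o(1)}$ if $\mathbb P(V\le h^{\alpha-\epsilon})\to1$ for each $\epsilon>0$.

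We use three known results.

**Fact 2.3 (Elliptic regularity [19]).** The map $f\mapsto(\mathcal Af,B_0f,\dots,B_{m-1}f)$ is an isomorphism from $H^s(\Omega)$ onto $H^k(\Omega)\times\prod_jH^{s_j}(\Gamma)$.

We call the image of $f$ its *data*. Let $\mathcal E$ be the inverse map followed by a bounded linear extension into $\mathcal H$.

**Fact 2.4 (Green and Poisson kernels [20]).** For $f\in\mathcal H$ and $x\in\Omega$,

$$
f(x)=\int_\Omega G(x,y)\mathcal Af(y)\,dy+\sum_j\int_\Gamma P_j(x,z)B_jf(z)\,dz,\qquad |P_j(x,z)|\lesssim\frac{t(x)^m}{|x-z|^{d+m-1-j}}.\tag{2}
$$

With $r=|x-y|$ and $\vartheta=t(x)t(y)/r^2$,

$$
|G(x,y)|\lesssim\begin{cases}r^{2m-d}\min\{1,\vartheta\}^m,&d>2m,\\ \log(1+\vartheta^m),&d=2m,\\ (t(x)t(y))^{m-d/2}\min\{1,\vartheta\}^{d/2},&d<2m.\end{cases}
$$

Using $t(x)\le t(y)+r$, and treating $t(y)\le r$ and $t(y)>r$ separately, we get in all three cases

$$
|G(x,y)|\lesssim t(y)^m\,(1+|x-y|^{m-d}).\tag{3}
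$$

**Fact 2.5 (Functions with scattered zeros [21]).** Let $(S,r)$ be $(\Omega,k)$, $(\mathbb R^d,k)$ or $(\Gamma,s_j)$, and let $d_S=\dim S$. There is $C_0\ge1$ with the following property. Let $u\in H^r(S)$ and $E\subset S$. If each point of $S$ within $C_0\delta$ of $E$ is within $\delta$ of a zero of $u$, then

$$
\|u\|_{L^2(E)}\lesssim\delta^r\|u\|_{H^r(S)},\qquad\|u\|_{L^\infty(E)}\lesssim\delta^{r-d_S/2}\|u\|_{H^r(S)}.
$$

For $r=k$ also $\|\nabla^lu\|_{L^2(E)}\lesssim\delta^{k-l}\|u\|_{H^k(S)}$ for $0\le l\le k$.

This local form follows by applying the inequality of [21] in charts, on balls and half-balls of radius comparable to $\delta$, and summing. Intermediate derivatives follow by interpolation on each ball.

## 3 Main Theorem: Excess Risk with Noisy Boundary Data

Let $\lambda_a$ denote the observation functionals in (1). They are almost surely linearly independent, by Fact 2.3. Let $K_a\in\mathcal H$ be their representers and $\mathbf K$ the Gram matrix. Let $\mathcal N$ be their common null space and $\Pi$ the orthogonal projection onto $\mathcal N^\perp$.

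**Lemma 3.1.** The solution of (1) is $\hat f=\sum_ay_aL_a$, where the *cardinal functions* are $L_a=\sum_b(\mathbf K^{-1})_{ab}K_b$. Moreover $\Pi g=\sum_a\lambda_a(g)L_a$.

*Proof.* We have $L_a\in\mathcal N^\perp$ and $\lambda_b(L_a)=\delta_{ab}$. Every other interpolant differs from $\sum_ay_aL_a$ by an element of $\mathcal N$. ∎

### 3.1 Excess Risk

Write $L_x$ and $L_{z,j}$ for the interior and boundary cardinal functions. Given the nodes, the risk $\mathcal R=\mathbb E_\varepsilon\|\hat f-f^*\|_{L^2(\Omega)}^2$ is

$$
\mathcal R=\underbrace{\|f^*-\Pi f^*\|^2_{L^2(\Omega)}}_{\mathcal B}+\sigma_\Omega^2\underbrace{\sum_{x\in X}\|L_x\|^2_{L^2(\Omega)}}_{V_\Omega}+\sum_{j=0}^{m-1}\sigma_j^2\underbrace{\sum_{z\in Z}\|L_{z,j}\|^2_{L^2(\Omega)}}_{V_j}.\tag{4}
$$

### 3.2 Main Results

Assumptions 2.1 and 2.2 hold from now on. The proofs are in Appendices B–D.

**Theorem 3.2 (Lower bound on variance).** Let $0\le j<m$.

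- (a) For every nonempty open $\Omega'\subset\Omega$ there is $\phi\in C_c^\infty(\Omega')$ such that
$$\sum_{z\in Z}\Big(\int\phi L_{z,j}\Big)^2\gtrsim_Ph^{2j+d+1-2m}.$$
- (b) $V_j\gtrsim_Ph^{2j+\mu}$. If $d=2$, then also $V_j\gtrsim_Ph^{2j}$.

**Theorem 3.3 (Upper bound on variance).** We have $V_\Omega\le h^{2-o(1)}$. Moreover $V_j\le h^{2j+\mu-o(1)}$ if $d\ge3$, and $V_j\le h^{2j+\mu-1-o(1)}$ if $d=2$.

**Theorem 3.4 (Bound on bias).** $\mathcal B\le h^{2k-o(1)}$.

**Remark 1.** The following heuristic explains the exponent. A unit error in one boundary value creates a PDE residual of size $h^{-2m}$ between the nodes, on a set of volume $h^d$. The Green function has size $h^m$ there. The error therefore reaches the interior with weight $h^{d-m}$, whereas averaging over the boundary would give it weight $h^{d-1}$. The sum of $h^{1-d}$ such squared weights is $h^{d+1-2m}$.

## 4 Applications

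### 4.1 From Benign to Catastrophic Overfitting

**Theorem 4.1 (Threshold).** Let $\sigma_0>0$. Then

$$
\mathcal R\to0\text{ in probability}\iff d\ge\max\{3,2m\}.
$$

For $d\ge3$ we have $\mathcal R\gtrsim_Ph^\mu$ and $\mathcal R\le h^{\mu-o(1)}$. If $d=2m-1$ or $(d,m)=(2,1)$, then $\mathcal R\gtrsim_P1$ and $\mathcal R\le h^{-o(1)}$. If $d\le2m-2$, then $\mathcal R\to\infty$ in probability.

If instead all boundary data are exact, then $\mathcal R\le h^{2-o(1)}$ for all $d\ge2$ and $m\ge1$.

For $\sigma_0>0$ the risk is as follows, up to factors $h^{o(1)}$.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| $-\Delta$ | $1$ | $h$ | $h$ | $h$ | $h$ |
| $\Delta^2$ | between $h^{-1}$ and $h^{-2}$ | $1$ | $h$ | $h$ | $h$ |
| $-\Delta^3$ | between $h^{-3}$ and $h^{-4}$ | $h^{-2}$ | $h^{-1}$ | $1$ | $h$ |

**Remark 2.** When $2m>d$, Theorem 3.2(a) shows that the estimator fails on every open subset of $\Omega$, and even in the sense of distributions. For Gaussian noise, $\int\phi(\hat f-f^*)$ is conditionally Gaussian, so its realized square obeys the same lower bound as its variance.

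### 4.2 An Equivalent Norm That Is Benign

By Fact 2.3,

$$
\|f\|_\oplus^2=\|\mathcal Af\|^2_{H^k(\Omega)}+\sum_j\|B_jf\|^2_{H^{s_j}(\Gamma)}
$$

is a Hilbert norm on $H^s(\Omega)$, equivalent to the restriction of the Matérn norm. It places the prior on the data, as the natural prior of [5] does for the forcing term.

**Theorem 4.2.** Let $d\ge3$ and $m\ge1$. The minimum-$\|\cdot\|_\oplus$ interpolant of the observations in (1) satisfies $V_j\le h^{\min\{2j+1,\,d-1\}-o(1)}$ and $\mathcal R\le h^{1-o(1)}$.

### 4.3 Implications

**Selection of inductive bias.** The exponents in Theorem 4.1 do not depend on $s$, so extra smoothness is no remedy. The two norms above define the same space and have the same order of eigenvalue decay. Yet for $d=m=3$ one has risk $h^{-2+o(1)}$ and the other has risk at most $h^{1-o(1)}$. With boundary observations, the capacity, source and order parameters used in [1] cannot by themselves decide whether overfitting is benign.

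**Takeaway for practitioners.** The observations of lowest differential order are the dangerous ones. For $d\ge3$, interpolating noise in $\partial_\nu^jf$ is harmless exactly when $2(m-j)\le d$. For a clamped plate, measured boundary deflections should not be imposed as exact constraints in (1).

## 5 Conclusions

For kernel collocation, the order of the PDE has two opposite effects. The operator smooths noise in the equation, while the gap between the orders of the boundary conditions amplifies noise in the boundary values. The second effect makes the estimator inconsistent when $2m>d$.

Some questions remain open. In the plane with $m\ge2$, our bounds prove divergence but leave a gap of one in the exponent. We have not treated non-integer $s$, the range $s\le3m$, or unequal interior and boundary spacings. The estimator of Theorem 4.2 uses the exact solution operator, so it identifies the cause of the failure without providing a cheap algorithm.

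## References

1. H. Wong, W. Wu, F. Liu, Y. Lu. Benign overfitting in fixed dimension via physics-informed learning with smooth inductive bias. arXiv:2406.09194.
2. Y. Chen, B. Hosseini, H. Owhadi, A. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.* 447, 2021.
3. C. Franke, R. Schaback. Solving partial differential equations by collocation using radial basis functions. *Appl. Math. Comput.* 93, 1998.
4. P. Batlle, Y. Chen, B. Hosseini, H. Owhadi, A. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962.
5. J. Cockayne, C. Oates, T. Sullivan, M. Girolami. Probabilistic numerical methods for partial differential equations and Bayesian inverse problems. arXiv:1605.07811.
6. J. Bona-Pellissier, G. Meanti, M. Santacesaria, L. Rosasco. PIKS: Universal physics-informed kernel methods. arXiv:2607.27062.
7. L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901.
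8. A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT 2019.
9. S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT 2022.
10. M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
11. Y. Yang. Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.
12. K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
13. D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
14. N. Joshi, G. Vardi, N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. ICLR 2024.
15. T. Karvonen, M. Kanagawa, S. Särkkä. On the positivity and magnitudes of Bayesian quadrature weights. arXiv:1812.08509.
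16. J. Nitsche, A. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28, 1974.
17. T. Hangelbroek, F. Narcowich, J. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 2010.
18. D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44, 2024.
19. J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I.* Springer, 1972.
20. A. Dall'Acqua, G. Sweers. Estimates for Green function and Poisson kernels of higher-order Dirichlet boundary value problems. *J. Differential Equations* 205, 2004.
21. F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

## Appendix A. Additional Notations and Useful Lemmas

An observation has *order* $\kappa=2m$ if it is interior, and order $\kappa=j$ if it observes $B_j$. Let

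$$
\mathcal N_0=\{g\in\mathcal H:\ \mathcal Ag=0\text{ on }X,\ \ B_jg=0\text{ on all of }\Gamma\text{ for all }j\}\subset\mathcal N.
$$

**Lemma A.1 (Norm of a cardinal function).** Let $a$ be an observation of order $\kappa$ at a node $y\in S$, where $S\in\{\Omega,\Gamma\}$. Suppose at most $p$ other nodes of $S$ lie within distance $\rho\le1$ of $y$. Then

$$
\|L_a\|\le C_p\,\rho^{\kappa+d/2-s}M_y,\qquad M_y=\prod_{y'}\frac{\rho}{|y-y'|},
$$

where the product runs over those nodes.

*Proof.* Take $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)=1$, and set

$$
b(v)=\chi\Big(\frac{v-y}\rho\Big)\prod_{y'}\frac{(v-y')\cdot(y-y')}{|y-y'|^2}.
$$

Then $b(y)=1$, $b$ vanishes at the other nodes of $S$, and $|\nabla^lb|\le C_{p,l}\rho^{-l}M_y$. Hence $\|b\|_{H^r(S)}\lesssim\rho^{d_S/2-r}M_y$, using interpolation if $r$ is fractional. Apply $\mathcal E$ to the data equal to $b$ in the component observed by $a$ and to zero in the others. The result has the same observations as $L_a$, so its norm is at least $\|L_a\|$. In each component, $d_S/2-r=\kappa+d/2-s$. ∎

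**Lemma A.2 (Decay of the residual).** There is $c_0>0$ such that the following holds. Let $f\perp\mathcal N_0$, $E\subset\Omega$ and $0<\delta\le c_0r$. Suppose the $r$-neighborhood $E^r$ lies in $\Omega$, each of its points is within $\delta$ of $X$, and $\mathcal Af=0$ on $X\cap E^r$. Then

$$
\|\mathcal Af\|_{L^2(E)}\lesssim\delta^{2k}r^{-k}\|f\|.
$$

*Proof.* Put $u=\mathcal Af$ and

$$
q(u,F)=\sum_{l=0}^k\binom s{l+2m}\int\nabla^lu\cdot\nabla^lF.
$$

This is a local inner product equivalent to that of $H^k(\mathbb R^d)$.

*Step 1: approximate orthogonality.* Let $F\in H^k$ be supported in $E^{r/2}$ and vanish on $X$. Cut off a fundamental solution of $\mathcal A$ and rescale it by $r$. This gives $\eta$ supported in $B(0,r/4)$ with $\mathcal A(\eta*F)=F-\varpi*F$, where $\varpi=r^{-d}\varpi_1(\cdot/r)$ for a fixed $\varpi_1\in C_c^\infty$. Since $r\le\operatorname{diam}\Omega$, taking Fourier transforms gives $\eta*F\in\mathcal H$ and

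$$
\|\eta*F\|_{H^{2m}}\lesssim\|F\|_{L^2},\qquad\|\varpi*F\|_{H^k}\lesssim r^{-k}\|F\|_{L^2}.
$$

The function $\eta*F+\mathcal E(\varpi*F,0,\dots,0)$ has data $(F,0,\dots,0)$, so it lies in $\mathcal N_0$. Therefore $|\langle f,\eta*F\rangle|\lesssim r^{-k}\|F\|_{L^2}\|f\|$.

In $\langle f,\eta*F\rangle$, the terms with $l<2m$ are $O(\|F\|_{L^2}\|f\|)$. By Plancherel, the terms with $l\ge2m$ sum to $q(u,F-\varpi*F)$. Hence

$$
|q(u,F)|\lesssim r^{-k}\|F\|_{L^2}\|f\|.\tag{5}
$$

*Step 2: iteration.* Take cutoffs $\chi_0,\dots,\chi_k$ supported in $E^{r/2}$, with $|\nabla^l\chi_i|\lesssim r^{-l}$, $\chi_i=1$ near $\operatorname{supp}\chi_{i+1}$, and $\chi_k=1$ on $E$. Let $u_i=\chi_iu$. For small $c_0$, Fact 2.5 applies on $E^{r/2}$ and gives $\|u_0\|_{H^k}\lesssim\|f\|$. The zeros of each $u_i$ are $\delta$-dense in $\mathbb R^d$, so

$$
\|\nabla^lu_i\|_{L^2}\lesssim\delta^{k-l}\|u_i\|_{H^k},\qquad 0\le l\le k.\tag{6}
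$$

Let $F=\chi_{i+1}u_{i+1}$. By locality, $q(u,F)=q(u_i,\chi_{i+1}u_{i+1})$. This differs from $q(\chi_{i+1}u_i,u_{i+1})=q(u_{i+1},u_{i+1})$ by terms in which a derivative falls on $\chi_{i+1}$. By (6), these terms are $O((\delta/r)\|u_i\|_{H^k}\|u_{i+1}\|_{H^k})$. Now (5) and (6) give

$$
\|u_{i+1}\|_{H^k}\lesssim(\delta/r)\|u_i\|_{H^k}+(\delta/r)^k\|f\|.
$$

After $k$ steps, $\|u_k\|_{H^k}\lesssim(\delta/r)^k\|f\|$. Apply (6) with $l=0$. ∎

## Appendix B. Lower Bound for the Variance

### B.1 Weights of interior nodes near the boundary

For $\phi\in C_c^\infty(\Omega')$ let $\ell(f)=\int\phi f$, and call $w_a=\ell(L_a)$ the *weight* of observation $a$. Let $W\in C^\infty(\bar\Omega)$ solve $\mathcal AW=\phi$ with zero Dirichlet data. Then $|W|\lesssim t^m$, and Green's formula gives

$$
\ell(f)=\int_\Omega W\mathcal Af+\sum_j\int_\Gamma b_jB_jf,\tag{7}
$$

with smooth $b_j$ and $b_{m-1}=\pm\partial_\nu^mW$.

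The function $g_*=\mathcal E(0,\dots,0,1)$ is analytic in $\Omega$ and not identically zero there. We can therefore choose $\phi$ with $\ell(g_*)\ne0$, and then $\partial_\nu^mW\not\equiv0$. After changing the sign of $\phi$ if necessary, there is an open ball $U$ centered on $\Gamma$ with $W\ge ct^m$ in $U\cap\Omega$.

Let $R=2^{p_0}$ be large. In the probability estimates below, $C$ does not depend on $R$, and $h$ is small depending on $R$.

**Lemma B.1.** There is a function $A$ of the nodes, with $\mathbb EA\le CR^{m+1}$, such that

$$
|\ell(g-\Pi g)|\le A\,h^{k+m+1/2}\|g\|
$$

for every $g\in\mathcal H$ with $\mathcal Ag=0$ on $\Omega\cap\{t>Rh\}$.

*Proof.* Let $\delta_p=2^{p/(8k)}h$. For $S\in\{\Omega,\Gamma\}$, call $x\in S$ *$p$-regular* if each point of $S\cap B(x,2^ph)$ is within $\delta_p$ of a node of $S$. Covering this set by balls of radius $\delta_p/2$ gives

$$
\mathbb P(x\text{ is not $p$-regular})\le\pi_p:=C2^{pd}\exp(-c2^{p/(8k)}).
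$$

Let $p(x)$ be the least $p\ge p_0$ such that $x$ is $p$-regular and $t(x)\le2^{p+1}h$. Let $E_p=\{x\in\Omega:p(x)=p\}$.

Assume $\|g\|=1$ and put $e=g-\Pi g\in\mathcal N$. Both $e$ and $\Pi g$ have norm at most $1$. We bound $\int t^m|\mathcal Ae|$ on three kinds of sets, using Cauchy–Schwarz and $|\Omega\cap\{t\le r\}|\lesssim r$.

- On $E_{p_0}$, Fact 2.5 gives $C(Rh)^{m+1/2}\delta_{p_0}^k\le CR^{m+1}h^{k+m+1/2}$.
- On $E_p\cap\{t>2^ph\}$ with $p>p_0$, we have $\mathcal Ae=-\mathcal A\Pi g$. Lemma A.2 applies to $\Pi g$ with $r=2^{p-1}h$ and $\delta=\delta_p$. Since $k\ge m+1$, it gives $C(2^ph)^{m+1/2-k}\delta_p^{2k}\le C2^{-p/4}h^{k+m+1/2}$.
- On $F_p=E_p\cap\{t\le2^ph\}$ with $p>p_0$, no point is $(p-1)$-regular. Hence $\mathbb E|F_p|\le C2^ph\pi_{p-1}$. Fact 2.5 gives $C(2^ph)^m|F_p|^{1/2}\delta_p^k$, whose mean is at most $C2^{p(m+1)}\pi_{p-1}^{1/2}h^{k+m+1/2}$.

For the boundary terms, let $\Gamma_p=\{z\in\Gamma:p(z)=p\}$. Then $\|B_je\|_{L^1(\Gamma)}\le C\sum_p|\Gamma_p|^{1/2}\delta_p^{s_j}$, and $\mathbb E|\Gamma_p|\le C\pi_{p-1}$ for $p>p_0$. Since $k+m+\frac12\le s_j\le3k$, this bound has mean at most $CRh^{k+m+1/2}$.

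None of these bounds depends on $g$. Sum them over $p$ and use (7). ∎

Choose $J\asymp(Rh)^{1-d}$ disjoint closed balls $Q=\bar B(\zeta,Rh)\subset U$ with $\zeta\in\Gamma$. We call them *cells*.

**Lemma B.2.** There is $c_1>0$ such that the expected fraction of cells containing no interior node with $|w_x|\ge c_1h^{d+m}$ is at most $C/R$.

*Proof.* Let $0\le\psi_Q\le1$ be a rescaled copy of a fixed smooth bump, supported in the ball of radius $Rh/4$ about $\zeta-\frac12Rh\,\nu(\zeta)$. Put $g_Q=\mathcal E(\psi_Q,0,\dots,0)$. By (7) and Lemma 3.1, for some $c_1>0$,

$$
\ell(g_Q)\ge2c_1(Rh)^{d+m},\qquad T_Q:=\ell(\Pi g_Q)=\sum_{x\in X}w_x\psi_Q(x).
$$

For any choice of signs, $g=\sum\pm g_Q$ has norm at most $C(Rh)^{1/2-k}$. Lemma B.1 holds for all signs at once, so

$$
\mathbb E\sum_Q|T_Q-\ell(g_Q)|\le CR^{1/2-k}(Rh)^{m+1}\le\frac CR\,J(Rh)^{d+m}.
$$

Thus the expected fraction of cells with $T_Q<c_1(Rh)^{d+m}$ is at most $C/R$. By Markov's inequality, so is the expected fraction with more than $R^{d+1}$ interior nodes. Every other cell contains a node with $w_x\ge c_1R^{m-1}h^{d+m}$. ∎

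### B.2 Boundary cardinal functions have a large residual

Fix $j$ and $\rho\in(0,1)$. Call a finite set of nodes *admissible* for $Q=\bar B(\zeta,Rh)$ if:

1. every point of $\Gamma$ within $(C_0+1)Rh$ of $\zeta$ has at least three boundary nodes within distance $Rh$;
2. every boundary node in $Q$ is at distance at least $\rho h$ from all other nodes, interior or boundary;
3. the doubled ball $2Q$ contains at most $1/\rho$ nodes.

By condition 1, $Q$ contains at least two boundary nodes. Deleting an interior node preserves admissibility.

**Lemma B.3.** Given $R$, $\rho$ and $\gamma>0$, there are $\epsilon,h_0>0$ such that the following holds for $h<h_0$. For all admissible nodes, distinct boundary nodes $z,z'\in Q$ and unit vectors $\theta\in\mathbb R^2$, the function $L=\theta_1L_{z,j}+\theta_2L_{z',j}$ satisfies

$$
\big|\{x\in Q:\ |\mathcal AL(x)|\le\epsilon h^{j-2m}\}\big|\le\gamma h^d.
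$$

*Proof.* Suppose the claim fails along a sequence with $h\to0$ and $\epsilon\to0$. Constants in this proof may depend on $R,\rho,\gamma$. Rescale by setting

$$
\tilde L(v)=h^{-j}L(\zeta+hv),\qquad u=\mathcal A\tilde L,\qquad[f,g]=\sum_l\binom slh^{2(s-l)}\int\nabla^lf\cdot\nabla^lg.
$$

Then $[\tilde L,\tilde L]=h^{2s-2j-d}\|L\|^2$.

*The energy is bounded below.* The function $B_jL$ vanishes on $Z\setminus\{z,z'\}$. Condition 1 and Fact 2.5 give

$$
2^{-1/2}\le\|B_jL\|_{L^\infty(Q\cap\Gamma)}\le C(Rh)^{s-j-d/2}\|L\|,
$$

so $[\tilde L,\tilde L]\ge c$.

*The energy is bounded above.* Let $\chi\in C_c^\infty(B(0,\frac12))$ equal $1$ near $0$, and let $\tilde z=(z-\zeta)/h$. Put

$$
\varphi_z(v)=\chi\Big(\frac{v-\tilde z}{\rho}\Big)\frac{(\nu(z)\cdot(v-\tilde z))^j}{j!},\qquad\varphi=\theta_1\varphi_z+\theta_2\varphi_{z'}.
$$

By condition 2, $\varphi$ has the same rescaled observations as $\tilde L$. Since $L\perp\mathcal N$,

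$$
c\le[\tilde L,\tilde L]=[\tilde L,\varphi]\le[\varphi,\varphi]\le C.\tag{8}
$$

In particular $h^{s-l}\|\nabla^l\tilde L\|_{L^2}\le C$ for all $l\le s$. So for every test function $\psi$,

$$
[\tilde L,\psi]=\int u\,(-\Delta)^{s-m}\psi+O(h\|\psi\|_{H^s}).\tag{9}
$$

*Compactness.* We have $\|\nabla^ku\|_{L^2}\le C$. On $D=B(0,2R)$, Poincaré's inequality writes $u$ as a polynomial of degree less than $k$ plus a remainder bounded in $H^k(D)$. The remainder is uniformly bounded, since $k>d/2$.

By assumption, $|u|\le\epsilon$ on a subset of $D$ of measure at least $\gamma$. The polynomials are bounded on these subsets, and hence on $D$ by the Remez inequality. So $u$ is bounded in $H^k(D)$, and a subsequence converges uniformly to some $u_\infty$. The zero set of $u_\infty$ has measure at least $\gamma$. By condition 3, we may also assume that the rescaled nodes in $D$ converge to a finite set $F$.

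*Unique continuation.* Any $\psi\in C_c^\infty(D\setminus F)$ eventually vanishes near all the nodes, so $[\tilde L,\psi]=0$. By (9), $(-\Delta)^{s-m}u_\infty=0$ in $D\setminus F$. Thus $u_\infty$ is analytic on this set, which is connected because $d\ge2$. Its zero set has positive measure, so $u_\infty\equiv0$.

The functions $\varphi$ are supported in $D$ and have uniformly bounded derivatives. Hence (9) gives $[\tilde L,\varphi]\to0$, which contradicts (8). ∎

### B.3 Proof of Theorem 3.2

**Part (a).** Take $\rho=R^{-d-1}$ and $\gamma=1/R$, and let $\epsilon$ come from Lemma B.3. For each cell, condition 1 fails with probability at most $Ce^{-cR}$, by a covering argument. Conditions 2 and 3 fail with probability at most $CR^d\rho$, by first moments. So the nodes are admissible with probability at least $1-C/R$.

Fix a cell $Q$, and let $z,z'$ be its two boundary nodes of smallest index. Write $X=\{x_1,\dots,x_n\}$, and let a superscript $(i)$ mark the cardinal functions of the design with $x_i$ deleted. Choose a unit vector $\theta$, depending only on that design, such that

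$$
L^{(i)}:=\theta_1L^{(i)}_{z,j}+\theta_2L^{(i)}_{z',j}\quad\text{satisfies}\quad\ell(L^{(i)})=0.
$$

The usual rank-one update reads

$$
\theta_1L_{z,j}+\theta_2L_{z',j}=L^{(i)}-\mathcal AL^{(i)}(x_i)\,L_{x_i}.
$$

Indeed, both sides lie in $\mathcal N^\perp$ and have the same observations. Applying $\ell$ gives

$$
(w_{z,j}^2+w_{z',j}^2)^{1/2}\ge|\mathcal AL^{(i)}(x_i)|\,|w_{x_i}|.\tag{10}
$$

The point $x_i$ is independent of the design with $x_i$ deleted. By Lemma B.3 and a union bound over $i$,

$$
\mathbb P\big(\text{the nodes are admissible, and some }x_i\in Q\text{ has }|\mathcal AL^{(i)}(x_i)|\le\epsilon h^{j-2m}\big)\le\frac{n\gamma h^d}{|\Omega|}\le\frac CR.
$$

Combine this with Lemma B.2 and (10). Apart from an expected fraction $C/R$, every cell satisfies

$$
w_{z,j}^2+w_{z',j}^2\ge(c_1\epsilon)^2h^{2(d-m+j)}.
$$

By Markov's inequality, at least $J/2$ cells do so with probability at least $1-2C/R$. On that event $\sum_zw_{z,j}^2\ge c_Rh^{2j+d+1-2m}$. Since $R$ is arbitrarily large, (a) follows.

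**Part (b).** By (a) and Cauchy–Schwarz, $V_j\gtrsim_Ph^{2j+d+1-2m}$. For the remaining bounds we use the Gagliardo–Nirenberg inequality, in the form

$$
\|f\|_{C^l(\bar\Omega)}\lesssim r^{-l-d/2}\|f\|_{L^2(\Omega)}+r^{s-l-d/2}\|f\|,\qquad0<r\le1,\quad 0\le l\le m.\tag{11}
$$

Let $\rho>0$ be small. With probability at least $1-C\rho$, half of the boundary nodes have no other boundary node within $\rho h$. For such a node, Lemma A.1 gives $\|L_{z,j}\|\lesssim(\rho h)^{j+d/2-s}$. Since $B_jL_{z,j}(z)=1$, inequality (11) with $l=j$ and $r=c\rho h$, $c$ small, gives $\|L_{z,j}\|^2_{L^2(\Omega)}\gtrsim(\rho h)^{2j+d}$. Hence $V_j\gtrsim_Ph^{2j+1}$, and so $V_j\gtrsim_Ph^{2j+\mu}$.

Now let $d=2$ and let $\Lambda$ be large. By the birthday bound, with probability at least $1-e^{-c\Lambda}$ two boundary nodes $z,z'$ are at distance $b\le\Lambda h^2$. The expected number of such pairs with a third boundary node within $\rho h$ of $z$ is at most $C\Lambda\rho$.

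If there is no such third node, Lemma A.1 gives $\|L_{z,j}\|\lesssim(\rho h)^{j+2-s}/b$. Also $B_jL_{z,j}$ equals $1$ at $z$ and $0$ at $z'$, so $\|L_{z,j}\|_{C^{j+1}(\bar\Omega)}\gtrsim1/b$. Inequality (11) with $l=j+1$ and $r=c\rho h$ yields

$$
\|L_{z,j}\|_{L^2(\Omega)}\gtrsim(\rho h)^{j+2}/b\ge\rho^{j+2}h^j/\Lambda.
$$

Choosing $\Lambda$ large and then $\rho$ small proves $V_j\gtrsim_Ph^{2j}$. ∎

## Appendix C. Upper Bound for the Variance

Fix a small $\epsilon>0$, and put $\delta=h^{1-\epsilon}$ and $\rho=h^{1+\epsilon}$. Let $\mathcal D$ be the event that $X$ is $\delta$-dense in $\Omega$ and $Z$ is $\delta$-dense in $\Gamma$. By a covering argument, $\mathbb P(\mathcal D^c)$ decays faster than any power of $h$.

Fix $S\in\{\Omega,\Gamma\}$. The *$S$-data* of $f$ are $\mathcal Af|_\Omega$ if $S=\Omega$, and $(B_jf)_j$ if $S=\Gamma$. In this appendix, $Q$ ranges over the balls of radius $\delta$ centered at a maximal $\delta/2$-separated subset of $S$. There are $O(\delta^{-d_S})$ of them. The balls $\frac12Q$ cover $S$, and the balls $2Q$ have bounded overlap. Define

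$$
\begin{aligned}
\mathcal N_Q^-&=\{f:\text{ all observations of $f$ vanish, except possibly those at nodes of $S$ in }Q\},\\
\mathcal N_Q^+&=\{f\in\mathcal N_Q^-:\text{ the $S$-data of $f$ vanish on }Q\cap S\},\\
\mathcal W_Q&=\mathcal N_Q^-\ominus\mathcal N_Q^+,\qquad\tau_Q=\sup\{\|f\|_{L^2(\Omega)}:f\in\mathcal W_Q,\ \|f\|\le1\}\le1.
\end{aligned}
$$

These objects do not depend on the positions of the nodes of $S$ inside $Q$. Since $\mathcal N_Q^+\subset\mathcal N$, the cardinal functions of those nodes lie in $\mathcal W_Q$. Finally, put

$$
\|f\|_\delta=\|f\|+\delta^{-k}\|\mathcal Af\|_{L^2(\Omega)}+\sum_j\delta^{-s_j}\|B_jf\|_{L^2(\Gamma)}.
$$

**Lemma C.1 (Almost orthogonality).** On $\mathcal D$, we have $\|\sum_Qf_Q\|_\delta^2\lesssim\sum_Q\|f_Q\|^2$ for all $f_Q\in\mathcal W_Q$.

*Proof.* The nodes outside any one $Q$ are $C\delta$-dense. By Fact 2.5, $\|f\|_\delta\lesssim\|f\|$ on each $\mathcal N_Q^-$, and in particular on $\mathcal N$.

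Let $\chi_Q$ be a cutoff at scale $\delta$, equal to $1$ on $Q$ and supported in $2Q$. Define $T_Qf$ by multiplying the $S$-data of $f$ by $\chi_Q$, setting the other data to zero, and applying $\mathcal E$. Then

$$
\sum_Q\|T_Qf\|^2\lesssim\|f\|_\delta^2,\qquad\Big\|\sum_QT_Qf_Q\Big\|_\delta^2\lesssim\sum_Q\|f_Q\|_\delta^2.\tag{12}
$$

To see this, use Fact 2.3 to pass to the norms $\|u\|_{H^r(S)}+\delta^{-r}\|u\|_{L^2(S)}$ of the data. For integer $r$, both bounds follow from Leibniz's rule and bounded overlap. On $\Gamma$ they extend to fractional $r$ by interpolation.

Let $\tilde f=\sum T_Qf_Q$ and $e=\sum f_Q-\tilde f$. Each $f_Q-T_Qf_Q$ lies in $\mathcal N$, so $e\in\mathcal N$. It follows that $e-T_Qe\in\mathcal N_Q^+$, which is orthogonal to $f_Q$. By (12),

$$
\|e\|^2=\sum_Q\langle f_Q,T_Qe\rangle-\langle\tilde f,e\rangle\lesssim\Big(\sum_Q\|f_Q\|^2\Big)^{1/2}\|e\|.
$$

Since $\|e\|_\delta\lesssim\|e\|$, both $e$ and $\tilde f$ satisfy the claimed bound. ∎

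**Lemma C.2.** On $\mathcal D$,

$$
\sum_Q\tau_Q^2\lesssim\log^2(1/\delta)\cdot\begin{cases}\delta^{2s-d+\mu},&S=\Gamma,\\ \delta^{2k-d+2},&S=\Omega.\end{cases}
$$

*Proof.* Choose $f_Q$ in the unit ball of $\mathcal W_Q$ with $\|f_Q\|_{L^2(\Omega)}\ge\tau_Q/2$. Represent $f_Q$ by (2). Split each kernel into a *near* part, where its arguments are within distance $\delta$, and a *far* part.

We bound the near parts one $Q$ at a time. For a far part, viewed as a linear map $f\mapsto\mathcal Kf$, we use

$$
\sum_Q|\mathcal Kf_Q(x)|^2=\sup_{|\alpha|\le1}|\mathcal Kf_\alpha(x)|^2,\qquad f_\alpha=\sum_Q\alpha_Qf_Q.\tag{13}
$$

By Lemma C.1, $\|f_\alpha\|_\delta\lesssim1$.

*Case $S=\Gamma$, Poisson terms.* By (2), the near part of $|P_j|$ has integral $O(\delta^j)$ in $z$ and $O(\delta^{j+1})$ in $x$. Schur's test bounds its norm from $L^2(\Gamma)$ to $L^2(\Omega)$ by $C\delta^{j+1/2}$. Since $\|B_jf_Q\|_{L^2}\lesssim\delta^{s_j}$, the squared near parts sum to $O(\delta^{2s+1-d})$.

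By (13) and Cauchy–Schwarz, the squared far parts sum to at most

$$
C\delta^{2s_j}\int_\Gamma\int_{\Omega\cap\{|x-z|>\delta\}}|x-z|^{2j+2-2d}\,dx\,dz\lesssim\delta^{2s_j}(1+\delta^{2j+2-d})\log(1/\delta).
$$

So the $j$-th Poisson term contributes at most

$$
C\delta^{2s-d}(\delta+\delta^{d-1-2j})\log(1/\delta).\tag{14}
$$

*Case $S=\Gamma$, Green term.* Here $\mathcal N_0\subset\mathcal N_Q^+$ for every $Q$, so $f_\alpha\perp\mathcal N_0$. Also $\mathcal Af_\alpha=0$ on $X$. Apply Fact 2.5 on $\{t\le\delta/c_0\}$, and Lemma A.2 on the dyadic shells $\{r<t\le2r\}$ beyond it. Since $k>m+\frac12$, the resulting series converges, and

$$
\|(t+\delta)^{m+1/2}\mathcal Af_\alpha\|_{L^2(\Omega)}\lesssim\delta^{s-m+1/2}.
$$

By (3) and Young's inequality, each near part has norm $O((\delta^d+\delta^m)\delta^{s-m})$. By (13), the squared far parts sum to at most

$$
C\delta^{2s-2m+1}\iint_{|x-y|>\delta}\frac{(1+|x-y|^{m-d})^2}{t(y)+\delta}\,dx\,dy\lesssim\delta^{2s-2m+1}(1+\delta^{2m-d})\log^2(1/\delta).
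$$

The total, including (14) for each $j\le m-1$, is $O(\delta^{2s-d+\mu}\log^2(1/\delta))$.

*Case $S=\Omega$.* By Schur's test, each $P_j$ is bounded from $L^2(\Gamma)$ to $L^2(\Omega)$. So the Poisson terms of $f_Q$ have norm $O(\delta^{s_j})=O(\delta^{k+1})$. By (3), $|G|\lesssim|x-y|^{1-d}$, so the near Green part also has norm $O(\delta^{k+1})$. There are $O(\delta^{-d})$ balls. By (13), the squared far Green parts sum to $O(\delta^{2k}\delta^{2-d}\log(1/\delta))$. ∎

**Proof of Theorem 3.3.** Consider the observations of order $\kappa$ on $S$, and let $V$ be their variance term in (4). With probability tending to one, the nodes of $S$ satisfy the following three conditions.

- No two are within $h^3$ of each other.
- None has more than $\lceil1/\epsilon\rceil$ others within distance $\rho$.
- The number $n_Q$ of them in each $Q$ is at most $C(\delta/h)^{d_S}$.

The first two follow from first moments, and the third from Chernoff's bound.

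Let $\omega(r)=\max\{1,\rho/\max(r,h^3)\}$. For a node $y\in Q\cap S$, let $M_{y,Q}=\prod\omega(|y-y'|)$, the product running over the other nodes $y'\in Q\cap S$. Under the conditions above, $M_{y,Q}=M_y$ whenever $y\in\frac12Q$. Lemma A.1 then gives

$$
V\le C_\epsilon\,\rho^{2\kappa+d-2s}\sum_Q\tau_Q^2\sum_{y\in Q}M_{y,Q}^2.\tag{15}
$$

Fix $Q$. Condition on which nodes of $S$ fall in $Q$, and on the positions of all remaining nodes. This fixes $\tau_Q$ and $n_Q$, and leaves the nodes in $Q\cap S$ independent and uniform.

Let $q=\min\{2,d_S\}$. For fixed $y$, the mean of $\omega(|y-y'|)^q$ over $y'$ is at most $1+C(\rho/\delta)^{d_S}\log(1/h)$. If $n_Q\le C(\delta/h)^{d_S}$, the conditional mean of $M_{y,Q}^q$ is therefore at most

$$
\exp\big(Ch^{\epsilon d_S}\log(1/h)\big)\le2.
$$

Markov's inequality now shows that, with probability tending to one,

$$
\sum_Q\tau_Q^2\sum_{y\in Q}M_{y,Q}^q\le h^{-(d+1)\epsilon}\,\mathbb E\sum_Q\tau_Q^2.
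$$

Since $\tau_Q\le1$ and $\mathbb P(\mathcal D^c)$ decays faster than any power of $h$, this expectation obeys the bound of Lemma C.2.

If $d_S\ge2$, then $q=2$, and (15) gives $V_j\le h^{2j+\mu-C\epsilon}$ and $V_\Omega\le h^{2-C\epsilon}$, with $C$ independent of $\epsilon$.

If $d_S=1$, the same argument without the factors $\tau_Q^2$ gives $\max M_{y,Q}\le\sum_Q\sum_yM_{y,Q}\le h^{-1-\epsilon}$ with probability tending to one. Using $M_{y,Q}^2\le h^{-1-\epsilon}M_{y,Q}$ in (15) gives $V_j\le h^{2j+\mu-1-C\epsilon}$.

Since $\epsilon$ is arbitrary, the theorem follows. ∎

## Appendix D. Upper Bound for the Bias

**Proof of Theorem 3.4.** This is the standard stability argument, as in [4]. Let $e=f^*-\Pi f^*\in\mathcal N$. The integral operators in (2) are bounded between the $L^2$ spaces, as noted in the proof of Lemma C.2. On $\mathcal D$, Fact 2.5 therefore gives

$$
\|e\|_{L^2(\Omega)}\lesssim\|\mathcal Ae\|_{L^2(\Omega)}+\sum_j\|B_je\|_{L^2(\Gamma)}\lesssim\delta^k\|f^*\|.\qquad∎
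$$

## Appendix E. Applications

**Proof of Theorem 4.1.** Insert Theorems 3.2–3.4 into (4), and note that $k\ge2$.

For $d\ge3$, every term is at most $h^{\mu-o(1)}$, while $\sigma_0^2V_0\gtrsim_Ph^\mu$. The exponent $\mu$ is positive if $d\ge2m$, zero if $d=2m-1$, and negative otherwise.

For $d=2$, we get $\mathcal R\gtrsim_P\max\{1,h^{3-2m}\}$ and $\mathcal R\le h^{2-2m-o(1)}$.

If every $\sigma_j$ vanishes, only $\mathcal B$ and $V_\Omega$ remain. ∎

**Proof of Theorem 4.2.** Work in $(H^s(\Omega),\|\cdot\|_\oplus)$, with $\mathcal E$ the inverse of the data map. Lemma A.1, Lemma C.1, the case $S=\Omega$ of Lemma C.2, and Theorem 3.4 use only that the norm is a Hilbert norm equivalent to that of $H^s$. They therefore still hold, now with $\tau_Q\le C$.

For $S=\Gamma$, the components of the data are mutually orthogonal. Hence $\mathcal W_Q=\bigoplus_j\mathcal W_{Q,j}$, where the elements of $\mathcal W_{Q,j}$ have $B_jf$ as their only nonzero component. Also $L_{z,j}\in\mathcal W_{Q,j}$ for $z\in Q$.

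For these functions, (2) consists of the $j$-th Poisson term alone. So if $\tau_Q$ is defined from $\mathcal W_{Q,j}$, then $\sum_Q\tau_Q^2$ is bounded by (14). The proof of Theorem 3.3 now gives

$$
V_j\le h^{2j-o(1)}(h+h^{d-1-2j}),\qquad V_\Omega\le h^{2-o(1)}.
$$

By (4), $\mathcal R\le h^{1-o(1)}$. ∎
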